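# Relative-Error Approximation of the Batch Value of Perfect Information in Game Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the computation of the *batch value of perfect information* (BVPI) in expecti-minimax trees with independent, finitely supported leaf utilities. Exact computation is NP-hard, and the known approximation has additive error and a running time polynomial in the utility span. We obtain *relative* error $\epsilon$ for trees of any shape, however small the BVPI and however large the span. For an input of $N$ bits, a deterministic scheme takes $\tilde O(N^4/\epsilon^2)$ arithmetic operations. Our main result is a randomized scheme that takes $\tilde O(N^2/\epsilon^2)$ steps, where an exact operation on utilities counts as one step. We also show that a near-linear-time factor-2 approximation, even for trees of height three, would compute $(\min,+)$-convolutions of length $n$ with polynomially bounded entries in $\tilde O(n^{3/2})$ time.

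## 1 INTRODUCTION

A search algorithm must decide which leaves of a partial game tree deserve more work. The value of computation [Russell and Wefald, 1991] bases this decision on the expected improvement of the chosen move. Often no single leaf can change the move, so [Shperberg *et al.*, 2017] introduced the BVPI of an arbitrary set of leaves. They proved that computing it is NP-hard. They also approximated it deterministically within additive error $\epsilon$, in time polynomial in the input size, $1/\epsilon$ and the span $U_{max}-U_{min}$.

That guarantee has two limitations. First, the span can be exponential in the input size. Second, the BVPI can be exponentially small when many leaves must change together, and then an additive guarantee says little. Plain sampling has the same limitations. Relative-error schemes exist for *sums* of independent variables (Section 2.2), but the fast ones regroup the summands, which MIN and MAX nodes prevent. We know of no earlier relative-error guarantee for the BVPI.

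We remove both limitations for explicitly given trees with independent, finitely supported leaves. First, we reduce $(\min,+)$-convolution to approximating the BVPI, which is evidence against the near-linear running times available for counting knapsack solutions (Section 3.1). Second, we extend a rounding technique from knapsack counting to obtain a deterministic fully polynomial approximation scheme (Section 3.2). Third, we give a randomized scheme that uses a near-quadratic number of steps regardless of the depth of the tree (Section 4). Its main idea is that a short stretch of MIN and MAX nodes interferes with only a small part of a distribution's tail. The rest of the tail can cross the whole stretch in one sampled convolution.

## 2 BACKGROUND

We review the BVPI, approximation of sums, and $(\min,+)$-convolution.

### 2.1 INFORMATION IN GAME TREES

The tree $T$ has MAX, MIN and CHANCE nodes. Its root is a MAX node with at least two children. Leaf utilities are independent, and $[p_1:u_1,\dots,p_k:u_k]$ denotes a leaf with utility $u_i$ with probability $p_i>0$.

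Fix a set $S$ of leaves to be measured. A leaf in $S$ takes its random utility, and any other leaf takes its mean. Propagating maxima, minima and probability-weighted averages gives a random value $U_S(v)$ at each node. Let $\alpha$ be a best child of the root when nothing is measured. Let $U_S(\beta)$ be the largest value among the other children. Following [Shperberg *et al.*, 2017],

$$BVPI(S)=E\big[\max(U_S(\beta)-U_S(\alpha),\,0)\big]. \tag{1}$$

**Example 1.** *Let $\alpha$ have known utility $1/2$, and let $\beta$ be a MIN node over $n$ leaves distributed as $[\frac23:0,\ \frac13:1]$. Measuring all $n$ leaves has BVPI $3^{-n}/2$. Measuring any proper subset has BVPI $0$. An additive guarantee separates these batches only at exponentially small error.*

All input numbers are fractions written in binary, and $N$ is the total input length. We take $0<\epsilon\le1$. Logarithms are base 2, and $\tilde O$ hides powers of $\log(N/\epsilon)$.

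A *step* is an operation on words of $O(\log(N/\epsilon))$ bits, or one exact arithmetic operation on utilities. The latter involve $O(N)$-bit numbers, so counting bit operations costs at most another factor $\tilde O(N)$.

### 2.2 APPROXIMATING SUMS

The additive BVPI algorithm adapts a trimming method of [Cohen *et al.*, 2015]. Relative error for sums is obtained by rounding cumulative probabilities geometrically [Gopalan *et al.*, 2011; Li and Shi, 2014; Gawrychowski *et al.*, 2018]. For counting knapsack solutions with $n$ items, recent bounds are $\tilde O(n^{2.4}/\epsilon^{1.4})$ deterministic [Jin *et al.*, 2026], and $O(n+\epsilon^{-1-\delta})$ randomized for any fixed $\delta>0$ [Chen *et al.*, 2026]. We do not improve on these bounds in that special case.

Section 4 borrows several further ideas:

- sampling guided by a coarse table [Dyer, 2003];
- merging weighted samples along a tree [Lindsten *et al.*, 2017];
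- heavy paths [Sleator and Tarjan, 1983];
- convolving away from a boundary while recursing near it, as in fast stencil computations [Ahmad *et al.*, 2021].

### 2.3 (MIN,+)-CONVOLUTION

Given sequences $a,b$ indexed by $0,\dots,n-1$, this problem asks for $\min_{i+j=k}(a_i+b_j)$ for all $k<n$. The associated *upper bound problem* has a third sequence $c$ and asks whether $a_i+b_j\le c_{i+j}$ whenever $i+j<n$. We consider integer entries bounded by a polynomial in $n$. By [Cygan *et al.*, 2019], a time-$t(n)$ algorithm for the upper bound problem gives a time-$\tilde O(n\,t(\sqrt n))$ algorithm for the convolution.

Quadratic time was long conjectured to be necessary. A truly subquadratic algorithm has recently been reported, at least for bounded entries (see the discussion in [Hajiaghayi *et al.*, 2026]). We therefore state our hardness result as a reduction, and do not claim that the exponent 2 is optimal.

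## 3 APPROXIMATING THE BVPI

### 3.1 HARDNESS OF RELATIVE APPROXIMATION

**Theorem 1.** *Let $\kappa\ge1$. Suppose that $BVPI(S)$ can be approximated within a factor of 2 in $\tilde O(N^\kappa)$ time on trees of height three with at most two values per leaf and $O(\log N)$-bit numbers. Then $(\min,+)$-convolution with polynomially bounded integer entries can be computed in $\tilde O(n^{1+\kappa/2})$ time. The same holds for bounded-error randomized algorithms.*

*Proof.* Take an instance of the upper bound problem with $n\ge3$ and entries in $[-D,D]$, where $D\ge1$. Put $d_k=-c_{n-1-k}$. A violation is a triple with $i+j+k=n-1$ and $a_i+b_j+d_k\ge1$. Set

$$h=3D+1,\qquad \theta=h(n-1),\qquad q=\frac1{10hn^4}.$$

The sequence $a'_i=a_i+hi$ is strictly increasing. Build a MIN node over the leaves $[1-q:a'_i,\ q:a'_{n-1}]$, for $0\le i\le n-2$. When all leaves are measured, its value $X_a$ satisfies $P(X_a\ge a'_i)=q^i$. Build $X_b$ and $X_d$ likewise.

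Let $\beta$ be a uniform CHANCE node over these three nodes, let $\alpha$ be a leaf of known utility $\theta/3$, and let $S$ contain all leaves. Without measurements, each MIN node is worth at most the mean of its first leaf, which is at most $D+1<\theta/3$. So $\alpha$ is the current best move, and

$$3\,BVPI(S)=E[\max(X_a+X_b+X_d-\theta,0)].$$

The outcome $(i,j,k)$ has excess $a_i+b_j+d_k+h(i+j+k-n+1)$ over $\theta$. If a violation exists, the expectation is therefore at least $q^{n-1}$. Otherwise, a positive excess requires $i+j+k\ge n$. There are at most $n^3$ such outcomes, each with probability at most $q^n$ and excess at most $2hn$. The expectation is then at most $q^{n-1}/5$.

A factor-2 approximation separates the two cases, and $N=O(n\log n)$. Now apply the reduction of Section 2.3, with $O(\log n)$ repetitions per call in the randomized case. □

### 3.2 A DETERMINISTIC SCHEME

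We first rewrite Eq. 1. Delete zero-probability branches. Multiplication by a positive constant commutes with min and max, so CHANCE probabilities can be pushed down to the leaves. Negation exchanges min and max, so the minus sign can be pushed down too. Multiply all leaf values by the product $\Delta$ of the input denominators, and make the tree binary.

After $O(N)$ arithmetic operations we have a formula $Z$ with gates $+,\min,\max$ and independent leaves. The leaves take $O(N)$-bit integer values, and

$$BVPI(S)=E[\max(Z,0)]/\Delta. \tag{2}$$

Give a leaf with $k$ outcomes and least probability $p$ the *weight* $k+\lceil\log(1/p)\rceil$. Let $W_v$ be the total leaf weight below node $v$, and let $W=O(N)$ be the weight of the root.

We represent finite measures by *lists of particles*, each with a *score* and a positive *mass*. We write $A(g)$ for the integral of a function $g$, $A(1)$ for the total mass, and $\min A$ for the least particle mass. For a gate $\circ$, the list $A\circ B$ contains all pairs of particles, with masses multiplied and scores combined by $\circ$.

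A *test* is a nonnegative, nondecreasing function of the score. Eq. 2 integrates a test. Since every gate is nondecreasing in each argument, integrating $g(a\circ b)$ over one argument gives a test of the other.

The operator $\mathrm{TRIM}_\delta$ sorts a list by nonincreasing score. Let $a_i$ be the mass of the first $i$ particles. A *layer* starts at the first unassigned index $i$ and takes all $i'\ge i$ with $a_{i'}\le(1+\delta)a_i$. Each layer becomes one particle, with the layer's top score and total mass.

**Lemma 1.** *The list $\bar A=\mathrm{TRIM}_\delta(A)$ has at most $1+\log_{1+\delta}(A(1)/\min A)$ particles, and $A(g)\le\bar A(g)\le(1+\delta)A(g)$ for every test $g$.*

*Proof.* The value $a_i$ grows by a factor exceeding $1+\delta$ from the start of one layer to the next, which gives the size bound. Scores only increase, which gives the first inequality.

For the second, it suffices to consider indicators of half-lines $[t,\infty)$, since on a finite set every test is a nonnegative combination of these. If no layer has top score at least $t$, both sides vanish. Otherwise let the last such layer start at $i$. Then $\bar A(g)\le(1+\delta)a_i\le(1+\delta)A(g)$. □

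**Theorem 2.** *Given a tree with independent, finitely supported leaves and any set $S$ of leaves, a value in $[BVPI(S),\,(1+\epsilon)BVPI(S)]$ can be computed deterministically with $\tilde O(N^4/\epsilon^2)$ arithmetic operations on numbers of $O(N+\log(1/\epsilon))$ bits.*

*Proof.* Let $Z$ have $n$ leaves, and put $\delta=1/\lceil4n/\epsilon\rceil$. Work bottom up, forming $A\circ B$ at each gate and applying $\mathrm{TRIM}_\delta$ at every node. Replacing one argument of a gate at a time shows that the error factors on tests multiply. The total factor is at most $(1+\delta)^{2n}\le1+\epsilon$.

Each mass at $v$ is a sum of probabilities of outcomes of the leaves below $v$. It therefore has $O(N)$ bits and is at least $2^{-W_v}$. By Lemma 1, the list at $v$ has $O(nW_v/\epsilon)$ particles. The sum of $W_uW_{u'}$ over sibling pairs is at most $W^2$. Hence $O(n^2W^2/\epsilon^2)$ pairs are formed and sorted in total. □

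Since $BVPI(S)\le U_{max}-U_{min}$, Theorem 2 implies the additive theorem of [Shperberg *et al.*, 2017].

## 4 A NEAR-QUADRATIC SCHEME

**Theorem 3.** *Given a tree of any depth with independent, finitely supported leaves and any set $S$ of leaves, a randomized algorithm returns a value in $(1\pm\epsilon)BVPI(S)$ with probability at least $3/4$, in $\tilde O(N^2/\epsilon^2)$ steps.*

If the leaf values of $Z$ are integers that fit in a word, the bound is ordinary word-RAM time. This includes the trees of Theorem 1, where scaling by $\Delta=3$ suffices. The proof occupies this section. We treat masses as exact until Section 4.5.

### 4.1 SAMPLING A GATE

A particle may now carry a *record* of the choices that produced its score $\sigma$. A *loose test* is a function $\varphi$ of the record with $g(\sigma)/3\le\varphi\le g(\sigma)$ for some test $g$. A random list $\hat A$ is a *$\gamma$-estimate* of $A$ if, for every test $\varphi$,

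$$E[\hat A(\varphi)]\ge e^{-\gamma}A(\varphi),\qquad E[\hat A(\varphi)^2]\le e^{\gamma}A(\varphi)^2. \tag{3}$$

The estimate is *strong* if Eq. 3 holds for all loose tests.

**Lemma 2.** *The following hold for estimates, and also for strong estimates.*

1. *If $A'$ is a $\gamma$-estimate of $A$ and, given $A'$, the list $A''$ is a $\gamma'$-estimate of $A'$, then $A''$ is a $(\gamma+\gamma')$-estimate of $A$.*
2. *A sum of possibly dependent $\gamma$-estimates is a $\gamma$-estimate of the sum.*
3. *If $\hat A,\hat B$ are independent $\gamma$- and $\gamma'$-estimates of $A,B$, then $\hat A\circ\hat B$ is a $(\gamma+\gamma')$-estimate of $A\circ B$.*

*Proof.* Part 1 follows by conditioning. Part 2 follows from linearity and the triangle inequality in $L^2$. For part 3, integrating a (loose) test on pairs over one coordinate gives a (loose) test of the other. Condition on $\hat B$ and apply Eq. 3 to $\hat A$, then apply it to $\hat B$. □

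Algorithm 1 samples $A\circ B$ without forming it. The parameter $M$ is a positive integer.

**Algorithm 1: THIN(A, B, ∘, M)**

```
1 split A and B into layers, as in TRIM with δ = 1
2 foreach cell c (a layer of A paired with a layer of B) do
3     m_c ← product of the two layer masses
4     u_c ← the two top scores combined by ∘
5 sort the cells by nonincreasing u_c
6 foreach cell c do
7     R_c ← total mass of c and all earlier cells
8     k_c ← ⌈M·m_c / R_c⌉
9     draw k_c independent pairs from c, proportionally to mass
10    output each drawn pair with mass m_c / k_c
```

**Lemma 3.** *Let $r(A)=1+\log(A(1)/\min A)$.*

1. *The output of THIN has total mass $A(1)B(1)$ and least mass at least $(\min A)(\min B)/M$.*
2. *It has at most $r(A)r(B)+M(r(A)+r(B))$ particles. Up to logarithmic factors, this also bounds the time, once $A$ and $B$ have been sorted and layered.*
3. *It is a strong $(144/M)$-estimate of $A\circ B$. Eq. 3 still holds if each drawn particle contributes, in place of $\varphi$, an independently sampled value in $[0,g(\sigma)]$ with mean $\varphi$.*

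*Proof.* Part 1 follows from $1\le k_c\le M$. For part 2, Lemma 1 gives at most $r(A)r(B)$ cells, and

$$\sum_c \frac{m_c}{R_c}\le1+\ln\frac{R_{\rm last}}{R_{\rm first}}\le r(A)+r(B).$$

For part 3, the estimator is unbiased. Put $\Gamma=\sum_c m_c\,g(u_c)$. The order of the cells gives $R_c\,g(u_c)\le\Gamma$. In either version, the variance is therefore at most

$$\sum_c\frac{m_c^2\,g(u_c)^2}{k_c}\le\frac1M\sum_c m_cR_c\,g(u_c)^2\le\frac{\Gamma^2}{M}.$$

Applying Lemma 1 to each argument gives $\Gamma=(\bar A\circ\bar B)(g)\le4(A\circ B)(g)\le12(A\circ B)(\varphi)$. □

### 4.2 ADVANCING ALONG A PATH

Let $Q$ be the least power of two with $Q\ge CW\log^2(2W)/\epsilon^2$, where $C$ is a large absolute constant. Put $\lambda=\log Q$ and $\Lambda=9\lambda^2$.

**Paths.** Join each gate of $Z$ to a child of largest weight. This partitions $Z$ into paths. Leaving a path toward the root at least doubles the weight, so each leaf lies below at most $\log(2W)$ path tops. Thus, for every node $v$,

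$$\sum_{\text{path tops }u\text{ in the subtree of }v}W_u\le W_v\log(2W). \tag{4}$$

We process the paths bottom up. The value at a top $v$ is

$$(\cdots((0+Y_1)\circ_2Y_2)\cdots)\circ_\ell Y_\ell,$$

where $Y_1$ is the bottom leaf and the other $Y_k$ are the subtrees hanging off the path. Call $(\circ_k,Y_k)$ a *stage*, with $\circ_1=+$. Let $w_k$ be the weight of its subtree, so that $\sum_k w_k=W_v$.

From now on $Y_k$ has law $\pi_k$, the list already computed for its subtree, normalized to mass 1. For the bottom leaf we use its exact law. The normalizing factors are multiplied back at the end of the path. Section 4.5 verifies that

$$\min\pi_k\ge2^{-\Lambda w_k}. \tag{5}$$

We may assume that **every sum stage has largest value 0**. To arrange this, subtract from each sum stage its largest value, and from each min or max stage the total subtracted at earlier sum stages. Add the grand total back at the end.

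**Intervals.** Lay the stages out, in order, as adjacent segments of lengths $w_k$ starting at 0. They fit in $I_0=[0,s_0)$, where $s_0<2W_v$ is the least power of two with $s_0\ge W_v$. The stages of a dyadic interval $I$ of length $s$ are those whose segments lie inside $I$. They consist of the stages of the left half $I_1$, at most one *middle* stage crossing the midpoint, and the stages of the right half $I_2$.

For values $y=(y_k)$ of the stages of $I$, let $f_y(x)$ be the result of applying them to $x$. Let $f'_y(x)\le f_y(x)$ be the result when the max stages are skipped. For a list $\nu$, let $\nu K_I$ be its exact image under the random map $f_Y$. Define

$$p(I)=\prod_{k\text{ in }I}\min\pi_k\ \ge2^{-\Lambda s},\qquad H(t)=\prod_{\text{min stages }k\text{ of }I}P(Y_k\ge t).$$

**Classes.** In an interval of length $s$ we use $M=Q/s$ and $L=3\Lambda s$. The *class* $\nu_j$ consists of the particles of $\nu$ with mass in $(2^{-(j+1)L},2^{-jL}]$. Let $t_j$ be the largest score in classes of index at most $j$, or $-\infty$ if there is none. A nonempty class $\nu_j$ is *quiet* if

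$$t_{j-2}>-\infty\quad\text{and}\quad H(t_j)\ge H(t_{j-2})/2,$$

and *loud* otherwise.

Algorithm 2 moves quiet classes across $I$ at once and recurses on the loud ones. A path is evaluated by calling ADVANCE on $I_0$ and a single particle of score 0 and mass 1. Every call uses fresh randomness.

**Algorithm 2: Crossing an interval**

```
1  function POOL(I):
2      if I has no stages then return one particle (score 0, mass 1)
3      A ← POOL(I₁)
4      if I has a middle stage k of type + then A ← THIN(A, π_k, +, M)
5      return THIN(A, POOL(I₂), +, M)

6  function ADVANCE(I, ν):
7      if I has no stages then return ν
8      Π ← POOL(I);  out ← empty list
9      foreach quiet class ν_j with H(t_{j-2}) > 0 do
10         foreach particle of THIN(ν_j, Π, +, M), of mass m, do
11             let x and the sum-stage values y_k be those in its record
12             draw the min-stage values y_k, each conditioned on y_k ≥ t_{j-2}
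13             add to out a particle of score f'_y(x) and mass m·H(t_{j-2})
14     ν' ← ADVANCE(I₁, union of the loud classes of ν)
15     if I has a middle stage k then
16         replace each nonempty class A of ν' by THIN(A, π_k, ∘_k, M)
17     return out ∪ ADVANCE(I₂, ν')
```

**Implementing lines 11–13.** A pool particle stores its score and pointers to its two parts. Its record is thus a tree of depth $O(\log 2s)$, from which any suffix sum of the sum-stage values can be read in $O(\log 2s)$ steps. We have

$$f'_y(x)=\min\Big\{x+\sum_{i\text{ sum}}y_i,\ \ \min_{k\text{ min}}\Big(y_k+\sum_{i>k,\ i\text{ sum}}y_i\Big)\Big\}. \tag{6}$$

Call a min stage *active* if $y_k<t_j$. Since $x\le t_j$ and sum-stage values are nonpositive, inactive stages can be omitted from Eq. 6.

Under the conditioning of line 12, stages are active independently. Their activation probabilities $q_k$ satisfy $\prod_k(1-q_k)=H(t_j)/H(t_{j-2})\ge1/2$, so $\sum_k q_k\le\ln2$. For each class we tabulate the prefix products of the $1-q_k$ in $\tilde O(s)$ steps. Each successive active stage is then sampled by binary search, and its value is drawn from the part of $\pi_k$ in $[t_{j-2},t_j)$. Lines 11–13 thus take $\tilde O(1)$ expected steps per particle.

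### 4.3 RUNNING TIME

**Lemma 4.** *On a nonempty list $\nu$, ADVANCE$(I,\nu)$ returns a nonempty list of total mass at most $\nu(1)$. Every particle passed to or returned by ADVANCE during this call has mass at least $(\min\nu)\,p(I)\,Q^{-(4s-1)}$.*

*Proof.* The nonempty class of least index is loud, THIN preserves total mass, and $H\le1$. The first claim follows by induction.

By Lemma 3 and induction, pool masses are at least $Q^{-(4s-2)}$ times the product of $\min\pi_k$ over the sum stages. A positive value of $H$ is at least the corresponding product over the min stages. Line 10 loses at most another factor $Q$, which proves the bound for quiet classes. For loud classes, the exponents of $Q$ add up to $2(2s-1)+1=4s-1$. □

**Lemma 5.** *Assume Eq. 5, and that the lists $\pi_k$ have been sorted and layered. Evaluating a path takes $\tilde O(s_0Q)$ expected steps. It always creates $\tilde O(s_0Q)$ particles, and this number is less than $2^\Lambda$.*

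*Proof.* We first bound the work as long as all lists created so far have at most $2^\Lambda$ particles.

*Cost of one THIN.* In an interval of length $s$, every argument $A$ of THIN has $r(A)=O(\Lambda s)$. For a class this follows from its width $L$ and the size bound. For $\pi_k$ it is Eq. 5, and for pools it follows from the proof of Lemma 4. So one THIN costs $\tilde O(s^2+Q)$. Summing over the dyadic subintervals of $I$ and using $s\le Q$, POOL$(I)$ costs $\tilde O(sQ)$.

*There are $O(\Lambda s)$ loud classes.* At most two nonempty classes have $t_{j-2}=-\infty$. Every other loud class has $H(t_{j-2})>0$. If $j<j'$ are two such classes of equal parity, then

$$H(t_{j'-2})\le H(t_j)<H(t_{j-2})/2.$$

Positive values of $H$ lie in $[2^{-\Lambda s},1]$, which gives the claim.

*Masses drift slowly.* A particle produced in line 13 or 16 from a class of index $j$ has mass between $2^{-(j+1)L}p(I)Q^{-4s}$ and $2^{\Lambda-jL}$. Its log-mass is thus within $O(\Lambda s)$ of that of each member of the class. Let $D(s)$ bound the distance from the log-mass of an output particle of ADVANCE to the nearest log-mass of an input particle. Then $D(s)\le2D(s/2)+O(\Lambda s)$, so $D(s)=O(\Lambda s\log2s)$.

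*Each call meets few classes.* All lists used in line 16 or passed to the two subcalls descend from the loud classes. By the previous two paragraphs, they occupy $\tilde O(s)$ classes of width $L$ or $L/2$. The initial call has one class. Lemma 4 also confines all log-masses to a range of length $O(\Lambda s_0)$. Hence a call on an interval of length $s$ meets $\tilde O(\min(s,s_0/s))$ classes.

Apart from recursion and list handling, such a call therefore costs

$$\tilde O\big(sQ+\min(s,s_0/s)(s^2+Q)\big)=\tilde O(sQ).$$

There are at most $s_0/s$ calls of each length, for a total of $\tilde O(s_0Q)$.

*List handling.* A particle given to a call that has stages is replaced or discarded within that call. During its lifetime it thus moves only up and then down the recursion, and is scanned or sorted $O(\log 2s_0)$ times.

Only the time of lines 11–13 was bounded in expectation. The particle count holds on every run, and is at most $Q^2\lambda^{O(1)}<2^\Lambda$ for large $C$. The count up to any given THIN uses the size bound only for earlier lists. By induction over the run, the size bound never fails. □

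### 4.4 ACCURACY

Lines 12–13 skip the max stages and exclude low values at the min stages. The next lemma controls the outcomes on which this matters. Let $y^*$ assign every stage of $I$ its largest value.

**Lemma 6.** *For all $x,t$ and every outcome $y$, at least one of the following holds:*

- *every min stage has $y_k\ge t$, and $f_y(x)=f'_y(x)$;*
- *$f_y(x)\le f_{y^*}(t)$.*

*Proof.* Let $x_k$ and $z_k$ be the running values of $f_y(x)$ and $f_{y^*}(t)$. If $x_k\le z_k$ at some stage, monotonicity gives the second alternative.

Suppose some min stage has $y_k<t$, and take the first one. Before it, $z$ stays at least $t$: sum stages add 0, max stages cannot lower it, and min stages have $y_i^*\ge y_i\ge t$. Hence $z_k=\min(z_{k-1},y_k^*)\ge y_k\ge x_k$.

Suppose instead that $f_y(x)\ne f'_y(x)$. Then some max stage $k$ changes the running value, and $x_k=y_k\le y_k^*\le z_k$. □

**Lemma 7.** *Assume Eq. 5. In every call made on a path, ADVANCE$(I,\nu)$ is, given $\nu$, an $O(s\log(2s)/Q)$-estimate of $\nu K_I$.*

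*Proof.* Let $\Pi^*$ be the exact joint law of the sum-stage values of $I$, scored by their sum. By Lemmas 2 and 3, POOL$(I)$ is a strong $\rho(s)$-estimate of $\Pi^*$, where $\rho(s)\le2\rho(s/2)+288s/Q$. Thus $\rho(s)=O(s\log(2s)/Q)$.

Fix a test $g$. For a quiet class $\nu_j$, let $G_j$ be the event that all min-stage values are at least $t_{j-2}$. Define a measure $\tau_j$ by

$$\tau_j(g)=\sum_{(x,m)\in\nu_j}m\,E\big[\mathbf 1_{G_j}\,g(f'_Y(x))\big],$$

where $(x,m)$ ranges over scores and masses. Let $\mu$ be the sum of the $\tau_j$ and the exact image of the loud classes under $K_I$.

*The measure $\mu$ is close to $\nu K_I$.* Since $f'\le f$, we have $\mu(g)\le\nu K_I(g)$. By Lemma 6, a particle of mass $m$ in a quiet class $\nu_j$ contributes at most $m\,g(f_{y^*}(t_{j-2}))$ to the difference.

The list $\nu$ has a particle of score $t_{j-2}$ in a class of index at most $j-2$. Its mass is at least $2^Lm$. The outcome $y^*$ has probability at least $p(I)$, so

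$$\nu K_I(g)\ge2^Lm\,p(I)\,g(f_{y^*}(t_{j-2})).$$

Summing over at most $2^\Lambda$ particles gives

$$0\le\nu K_I(g)-\mu(g)\le2^{\Lambda-3\Lambda s+\Lambda s}\,\nu K_I(g)\le\nu K_I(g)/Q. \tag{7}$$

*The output estimates $\mu$.* If $H(t_{j-2})=0$, then $\tau_j=0$. Otherwise, let $\varphi$ be the expectation of $g(f'_Y(x))$ given $G_j$, the score $x$ and the sum-stage values. Then

$$\tau_j(g)=H(t_{j-2})\cdot(\nu_j\circ\Pi^*)(\varphi),\qquad\text{with }\circ=+.$$

Let $\sigma$ be $x$ plus the sum-stage values. By Eq. 6, $f'_Y(x)\le\sigma$, with equality if no stage is active. That event has conditional probability at least $1/2$. Hence $g(\sigma)/2\le\varphi\le g(\sigma)$, so $\varphi$ is a loose test.

Lines 12–13 evaluate $\varphi$ by independent samples in $[0,g(\sigma)]$. By Lemmas 2 and 3, they produce a $(\rho(s)+144s/Q)$-estimate of $\tau_j$.

Let $\gamma(s)$ be the parameter we are bounding, with $\gamma(1/2)=0$. By induction and Lemmas 2 and 3, the recursive part in lines 14–17 estimates the image of the loud classes with parameter $2\gamma(s/2)+144s/Q$. Part 2 of Lemma 2 and Eq. 7 now give

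$$\gamma(s)\le\max\{\rho(s),\,2\gamma(s/2)\}+\frac{144s+2}{Q}.$$

Therefore $\gamma(s)=O(s\log(2s)/Q)$. □

### 4.5 PROOF OF THEOREM 3

*Masses.* By Lemma 4, the list at each path top has positive total mass at most 1, so normalizing it cannot decrease any mass. Since $4s_0<8W_v$, Lemma 4 and induction over paths show that the least mass at a top $v$ is at least

$$2^{-W_v}\,Q^{-8\sum_uW_u}\ge2^{-(1+8\lambda^2)W_v}\ge2^{-\Lambda W_v},$$

where the sum is that of Eq. 4. This proves Eq. 5.

*Time.* By Lemma 5 and Eq. 4, all paths together take $\tilde O(WQ)=\tilde O(N^2/\epsilon^2)$ expected steps. Preparing a list $\pi_k$ is charged to the path or leaf that supplied it.

*Error.* Lists computed for disjoint subtrees are independent. By Lemmas 2 and 7, the parameters of all paths add. By Eq. 4, the root list is a $\gamma$-estimate of the law of $Z$, with

$$\gamma=O(W\log^2(2W)/Q)\le\epsilon^2/40$$

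for large $C$. We return the integral of $\max(z,0)/\Delta$ against this list.

If $BVPI(S)=0$, Eq. 3 forces the output to be 0. Otherwise, the ratio $X$ of the output to $BVPI(S)$ satisfies

$$E[(X-1)^2]\le e^\gamma-2e^{-\gamma}+1\le4\gamma.$$

So $P(|X-1|>\epsilon)\le1/10$. Stopping after twenty times the bound on the expected number of steps adds at most $1/20$ to the failure probability.

*Precision.* Scores are kept exact. Masses are stored in floating point with $O(\lambda)$ bits, and the exponents fit by the mass bounds above. Regard the stored lists as exact. Prefix masses, values of $H$, normalizations and new masses are computed from them by $Q^{O(1)}$ additions, multiplications and divisions of nonnegative numbers. They can thus be obtained with relative error $\eta=Q^{-c}$, for any constant $c$ we choose. This has three effects.

1. The comparisons defining layers, sample counts and quiet classes may be off by a factor $1+O(\eta)$. This changes only absolute constants. In particular, the function $\varphi$ of Lemma 7 remains a loose test, because the definition allows $1/3$ in place of $1/2$.
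2. New masses, which we round downward, add $O(\eta)$ to the parameter of each operation. The slack in the proof of Eq. 5 absorbs the decrease in mass.
3. Each random choice is within total variation distance $Q^{O(1)}\eta$ of the intended one. A balanced tree of partial sums lets us draw from any range of a sorted list without subtracting masses. For large $c$, the whole run agrees with one using exact draws, except with probability $1/20$.

The total failure probability is at most $1/5$. □

## 5 CONCLUSION

For game trees with independent, finitely supported leaves, the BVPI has a deterministic fully polynomial relative-error scheme, and a randomized one using $\tilde O(N^2/\epsilon^2)$ steps. The proofs apply to any test, so the same bounds hold for $P(U_S(\beta)>U_S(\alpha))$, the probability that a batch reveals a better move.

Several questions remain. Our deterministic bound is quartic, and we do not know how to derandomize Theorem 3. We also do not know whether Theorem 1 has a converse, by which faster $(\min,+)$-convolution would speed up approximating the BVPI. Finally, our results evaluate a given batch. They do not solve the problem of choosing one, and we have not tested them inside a search algorithm.
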